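# Exponential Learning in Dynamic IoT Environments: A Short Regret Proof via Means

Claude

*Autonomous unpublished manuscript*

***Abstract*—Marcastel, Belmega, Mertikopoulos and Fijalkow showed that a wireless device which allocates its power by exponential learning has regret at most $2V\bar P\sqrt{T\log(1+S)}$. Here $S$ is the number of channels, $\bar P$ is the power budget, the utilities are concave with gradients bounded by $V$, and the constant step-size is tuned to a known horizon $T$. We prove this theorem, with the same constant, from the inequality of arithmetic and geometric means and the bound $\cosh z\le e^{z^2/2}$. The outline is classical, but the central estimate becomes a single line that holds for every step-size. It needs neither Hoeffding's lemma nor a separate case for short horizons. We also show that the same authors' theorem for unknown horizons is false as stated. Its bound does hold, under the same assumptions on the utilities, if the decreasing step-size multiplies the whole sum of past gradients.**

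***Index Terms*—Time-varying networks, regret, exponential learning, Kantorovich inequality**

## I. Introduction

A device in a dense Internet of things (IoT) network has to divide its power among several channels before it knows how much fading and interference it will meet. When these conditions follow no statistical model, a natural benchmark is the best fixed allocation in hindsight, and the shortfall from it is called the *regret*. Marcastel et al. [1] proposed an exponential learning policy for this problem. Their main theorem bounds its regret by $2V\bar P\sqrt{T\log(1+S)}$ when the utilities are concave, the gradients are bounded by $V$, and the step-size is tuned to the horizon $T$.

Our objective is to prove this theorem with as few tools as possible. To that end, we follow the fraction of the budget that each channel receives. In every frame, this share is multiplied by a factor that reflects how much better than average the channel was. A share cannot exceed 1, so no channel can outperform the device by much. The only estimate needed concerns the normalizing constant $Z_+$ of the update. We obtain it by pairing $Z_+$ with the normalizing constant $Z_-$ of the opposite update, whose average with $Z_+$ is a mean of hyperbolic cosines.

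We also examine the second theorem of [1], which concerns unknown horizons and the step-size $a/\sqrt t$. That statement cannot be proved: we give a one-channel network in which the regret is linear along a sequence of horizons. With a standard change to the policy, one further inequality between means yields the bound claimed in [1], and also removes its logarithmic factor.

The closest earlier work is the analysis of the Hedge algorithm [2], of which this policy is an instance. The shortest proofs known to us bound $Z_+$ in one of three ways.

- *Quadratic approximation* [3] uses $e^z\le 1+z+z^2$ for $|z|\le1$, and then $1+u\le e^u$. This restricts the step-size, so horizons $T<\log(1+S)$ need a second argument. One can lift the restriction by shifting the gradients to have one sign, but their range must then be estimated.
- *Hoeffding's lemma* [4, Sec. 2.2] holds for every step-size and gives a better constant than [1]. Its proof differentiates a log-moment generating function twice and bounds the remainder in Taylor's formula. The smoothness and duality argument of [1] rests on the same kind of estimate.
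- *Symmetrization* [5, Ch. 2] avoids differentiation by introducing an independent copy of a random variable. Under the coordinatewise gradient bound used here, it loses a factor of 2 relative to [1] in the error term.

Our estimate, (A.2) below, has no restriction on the step-size, no shift and no differentiation, and it gives exactly the constant of [1]. The earlier proofs are already short, so the gain is modest and is confined to this step. The ingredients are not ours. Tracking one weight is the relative entropy argument of Freund and Schapire [6] with a pure strategy as comparator. The bound on $Z_+Z_-$ is Kantorovich's inequality, proved as by Pták [7], and the use of $\cosh z\le e^{z^2/2}$ is familiar from symmetrization. We do not know of an earlier regret proof that combines them in this way.

As for unknown horizons, Orabona and Pál [8] showed that mirror descent with decreasing step-sizes can have linear regret (see also [9]). Our counterexample realizes their phenomenon with the utilities of [1]. The modified policy is the usual anytime form of exponential weights [4, Sec. 2.3], which was applied to power allocation in [10]. We handle its changing step-size by the concavity argument of Chernov and Zhdanov [11].

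## II. System Model and Problem Formulation

We use the model of [1]. Since the guarantees concern one device at a time, we fix a device and omit its index. In each frame $t=1,2,\dots$, it selects a power profile $\mathbf p(t)$ from

$$\mathcal P=\Big\{\mathbf p\in\mathbb R^S: p_s\ge0,\ \sum_{s=1}^S p_s\le\bar P\Big\}.$$

Its utility is its Shannon rate minus an interference penalty:

$$U(\mathbf p;t)=\sum_{s=1}^S\left[\log\left(1+\frac{p_sg_s(t)}{\sigma_s^2(t)+w_s(t)}\right)-C\big(p_sg_s(t)+w_s(t)-I_s\big)\right].\tag{1}$$

On channel $s$, $g_s(t)$ is the gain, $\sigma_s^2(t)$ is the noise variance, $w_s(t)$ is the power received from the other devices, and $I_s$ is the interference threshold. The penalty $C$ is convex and nondecreasing, so $U(\cdot;t)$ is concave.

After transmitting, the device observes a gradient $\mathbf v(t)$ of $U(\cdot;t)$ at $\mathbf p(t)$, or a supergradient if the penalty has a corner there. Our upper bounds use only two properties. First, by concavity,

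$$U(\mathbf p;t)-U(\mathbf p(t);t)\le\langle\mathbf v(t),\mathbf p-\mathbf p(t)\rangle\qquad\text{for all }\mathbf p\in\mathcal P.\tag{2}$$

Second, we assume that, for some $V>0$,

$$|v_s(t)|\le V\qquad\text{for all }s,t.\tag{3}$$

*Remark II.1.* The hypothesis $\|\mathbf v\|\le V$ of [1] implies (3), whether the norm is Euclidean or any other $\ell^q$ norm. Nothing else is assumed about the evolution of the network, which may react to the device's choices.

The regret over $T$ frames is

$$\mathrm{Reg}(T)=\max_{\mathbf p\in\mathcal P}\sum_{t=1}^T\big[U(\mathbf p;t)-U(\mathbf p(t);t)\big],\tag{4}$$

and a policy *leads to no regret* if $\limsup_{T\to\infty}\mathrm{Reg}(T)/T\le0$ in every environment.

## III. Exponential Learning

The policy of [1] keeps a score for each channel. It starts from $\mathbf y(1)=0$ and uses step-sizes $\delta(t)>0$:

$$p_s(t)=\bar P\,\frac{e^{y_s(t)}}{1+\sum_{j=1}^Se^{y_j(t)}},\qquad \mathbf y(t+1)=\mathbf y(t)+\delta(t)\mathbf v(t).\tag{XL}$$

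The following statement contains Theorem 1 of [1]. All proofs are in the appendix.

**Theorem 1.** *Assume (2) and (3), and run (XL) with any constant step-size $\delta>0$. Then, for every $T\ge1$,*

$$\mathrm{Reg}(T)\le\bar P\left(\frac{\log(1+S)}{\delta}+\delta V^2T\right).\tag{5}$$

*In particular, the choice $\delta=V^{-1}\sqrt{\log(1+S)/T}$ gives*

$$\mathrm{Reg}(T)\le2V\bar P\sqrt{T\log(1+S)},\tag{6}$$

*so the average regret is $O(T^{-1/2})$.*

If $T$ is unknown, it is natural to let the step-size decrease. In (XL), however, this gives old gradients permanently more weight than new ones, and Section IV shows that this can cause linear regret. The remedy is to weight all past gradients equally. We keep the formula for $\mathbf p(t)$ and use the scores

$$\mathbf y(t)=\delta(t)\sum_{\tau=1}^{t-1}\mathbf v(\tau).\tag{XL$'$}$$

The two policies coincide when the step-size is constant.

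**Theorem 2.** *Assume (2) and (3), and run (XL$'$) with positive, nonincreasing step-sizes. Then, for every $T\ge1$,*

$$\mathrm{Reg}(T)\le\bar P\left(\frac{\log(1+S)}{\delta(T)}+V^2\sum_{t=1}^T\delta(t)\right).\tag{7}$$

*In particular, if $\delta(t)=a/\sqrt t$ with $a>0$, then*

$$\mathrm{Reg}(T)\le\bar P\sqrt T\left(\frac{\log(1+S)}{a}+aV^2\min\{2,\,1+\log T\}\right),\tag{8}$$

*so (XL$'$) leads to no regret.*

The term $1+\log T$ in (8) gives exactly the bound that Theorem 2 of [1] asserts for (XL). The term $2$ shows that, for (XL$'$), the logarithm is unnecessary.

## IV. A Numerical Counterexample

Consider a single device and a single channel, with

$$\bar P=1,\qquad g(t)=1,\qquad w(t)=0,\qquad I=\tfrac1{10},\qquad C(z)=\tfrac1{25}\max\{z,0\}.$$

This penalty is of the piecewise linear type proposed in [1]. Call frame $t$ *clear* if $\lfloor\log_{100}t\rfloor$ is even and *noisy* otherwise. Set $\sigma^2(t)=1$ in clear frames and $\sigma^2(t)=1000$ in noisy frames.

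**Proposition 3.** *In this network, (2) and (3) hold with $V=1$. For every $a>0$, the policy (XL) with $\delta(t)=a/\sqrt t$ satisfies*

$$\mathrm{Reg}(T)\ge T/202\qquad\text{for }T=100^{2n}-1,\quad n=1,2,\dots$$

This contradicts both the $O(\sqrt T\log T)$ bound and the no-regret conclusion of [1, Theorem 2]. The gap in that proof is at equation (A.24) of [1], which passes from a weighted average of the regret to the ordinary average. The justification given there requires $\delta(t)\le\delta(t+1)$, which fails for $\delta(t)=a/\sqrt t$. The known-horizon theorem is unaffected.

## V. Conclusions

For concave utilities with bounded gradients, the known-horizon guarantee of [1] follows from one chain of inequalities between means and the fact that no channel can receive more than the whole budget. The unknown-horizon guarantee fails for the policy as written in [1]. It holds, by the same chain, once the step-size is applied to the entire sum of past gradients.

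## Appendix

*Proof of Theorem 1:* Treat unused power as a channel $s=0$ with $y_0=v_0=0$. From now on, sums over channels run from $0$ to $S$. Define

$$x_s(t)=\frac{e^{y_s(t)}}{\sum_je^{y_j(t)}},\qquad m(t)=\sum_sx_s(t)v_s(t),\qquad R_s=\sum_{t=1}^T\big[v_s(t)-m(t)\big].$$

Then $\langle\mathbf v(t),\mathbf p(t)\rangle=\bar Pm(t)$. Every $\mathbf p\in\mathcal P$, completed by its unused power, is $\bar P$ times a probability vector. Summing (2) over $t$ therefore gives

$$\mathrm{Reg}(T)\le\bar P\max_sR_s.\tag{A.1}$$

Fix a frame, omit $t$, and put $Z_\pm=\sum_sx_se^{\pm\delta v_s}$. Then

$$Z_+e^{-\delta m}\ \le\ Z_+Z_-\ \le\ \Big(\frac{Z_++Z_-}{2}\Big)^2=\Big(\sum_sx_s\cosh\delta v_s\Big)^2\ \le\ e^{\delta^2V^2}.\tag{A.2}$$

The first two inequalities compare a geometric mean with an arithmetic mean, with weights $(x_s)$ and $(\frac12,\frac12)$ respectively. The last uses (3) and $\cosh z\le e^{z^2/2}$, which holds term by term because $(2n)!\ge2^nn!$. Hence

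$$x_s(t+1)=\frac{x_s(t)e^{\delta v_s(t)}}{Z_+}\ge x_s(t)\exp\big(\delta[v_s(t)-m(t)]-\delta^2V^2\big).\tag{A.3}$$

Each share starts at $1/(1+S)$ and never exceeds 1, so

$$1\ge x_s(T+1)\ge\frac{\exp(\delta R_s-\delta^2V^2T)}{1+S}.$$

Taking logarithms and using (A.1) proves (5). Substituting the stated step-size gives (6). ∎

*Proof of Theorem 2:* Keep the notation above and let $N=1+S$. The bound (A.1) does not depend on how the scores are chosen. The first $T$ profiles do not depend on $\delta(T+1)$, so we may take $\delta(T+1)=\delta(T)$.

Fix $t$, let $x'$ be the shares associated with the scores $\mathbf y(t)+\delta(t)\mathbf v(t)$, and put $\theta=\delta(t+1)/\delta(t)\in(0,1]$. Under (XL$'$), $\mathbf y(t+1)$ is $\theta$ times these scores. Therefore

$$Nx_s(t+1)=\frac{(Nx_s')^\theta}{N^{-1}\sum_j(Nx_j')^\theta}\ge(Nx'_s)^\theta,$$

because the inequality of means $u^\theta\le1-\theta+\theta u$ shows that the denominator is at most 1. The lower bound (A.3), with $\delta=\delta(t)$, applies to $x'_s$. Thus

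$$\frac{\log(Nx_s(t+1))}{\delta(t+1)}\ge\frac{\log(Nx_s(t))}{\delta(t)}+v_s(t)-m(t)-\delta(t)V^2.$$

Sum over $t\le T$. Since $Nx_s(1)=1$ and $x_s(T+1)\le1$, we get

$$R_s\le\frac{\log N}{\delta(T)}+V^2\sum_{t=1}^T\delta(t),$$

and (A.1) yields (7). Finally, (8) follows from $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t\le T}t^{-1/2}\le\sqrt T\sum_{t\le T}t^{-1}\le\sqrt T(1+\log T)$. ∎

*Proof of Proposition 3:* The utility is the concave function

$$U(p;t)=\log\big(1+p/\sigma^2(t)\big)-\tfrac1{25}\max\{p-\tfrac1{10},0\}.$$

Its supergradients at $p\in(0,1)$ have the form $1/(\sigma^2(t)+p)-\kappa/25$ with $\kappa\in[0,1]$. Hence $|v(t)|\le1$ always, $v(t)\ge0.46$ in clear frames, and $v(t)\ge-0.04$ in noisy frames.

Group each clear frame $\tau$ with the hundred noisy frames $100\tau,\dots,100\tau+99$. These groups partition the positive integers, and the clear frame comes first in its group. It raises the score by at least $0.46a/\sqrt\tau$. The other hundred frames together lower the score by at most

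$$100\cdot0.04\cdot\frac{a}{\sqrt{100\tau}}=\frac{0.4a}{\sqrt\tau}.$$

At any time, therefore, every group has made a nonnegative contribution to the score. It follows that $y(t)\ge0$ and $p(t)\ge\frac12$ for all $t$.

Consequently, the device earns at most $\log2<1$ in a clear frame, and at most $0.001-0.016=-0.015$ in a noisy frame. Its total over a group is at most $-\frac12$. For $T=100^{2n}-1$, the frames $1,\dots,T$ form exactly $T/101$ complete groups, so the device earns at most $-T/202$. The fixed profile $p=0$ earns $0$, which proves the claim. ∎
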